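# Limits of acceleration by two-timescale gradient descent ascent: mean-field and discrete-time perspectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove lower bounds, valid for each individual game, on the convergence time of two-timescale gradient descent-ascent (GDA) with constant learning rates. Consider mean-field GDA at any positive temperature, for a smooth, $m$-weakly convex-concave payoff with a regularized mixed equilibrium. Slowing down one player cannot raise the Wasserstein-2 relaxation rate (the inverse halving time) above $\max\{8\nu_1,200m\}$, where $\nu_1$ is the rate at unit learning rates. The same bound holds in finite dimensions. For smooth convex-concave games and steps below a fixed multiple of the inverse smoothness constant, unequal steps shorten the halving time of extragradient by at most a universal factor. For unconstrained explicit GDA they can help, but only polynomially, and on quadratic games the largest possible gain is exactly a square root. The proofs couple two trajectories that run at different ratios.

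## 1 Introduction

The basic first-order method for the problem
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}K(x,y)$$
lets $x$ descend with learning rate $a$ and $y$ ascend with learning rate $b$. The ratio $\eta=b/a$ is commonly tuned in adversarial training [11]. It is also a parameter of mean-field GDA, in which the players update entropy-regularized mixed strategies [8].

Without convexity, the ratio can decide whether the method converges. On compact domains, mean-field GDA converges when the timescales are sufficiently separated [17], while it can oscillate forever at $\eta=1$ [18, 21].

An and Lu [2] studied how the speed of convergence depends on $\eta$. They obtained rates proportional to $\min\{1,\eta\}$ for a class of quadratic games, and for locally nonconvex-nonconcave mean-field games with weak interaction. Because the faster player limits the step size, they concluded that a ratio of order one is best. Their theorems are convergence guarantees, however. They leave open that a sharper analysis, or a more favorable game, would reveal a large gain at some other ratio. This leads to our question:

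*On a given game, how much faster than equal learning rates can the best ratio be?*

### 1.1 Our contributions

We measure speed by the time needed to halve the distance to equilibrium, uniformly over initial data in a ball or in the whole space.

- For continuous-time dynamics with a smooth, $m$-weakly convex-concave payoff and an equilibrium, we compare any two pairs of learning rates (Theorem 3.2). With the faster rate fixed at one, tuning the ratio gains at most a factor $8$, unless the resulting relaxation rate is at most $200m$. The theorem covers mean-field GDA in the distance $W_2$, with no restriction on temperature, dimension or interaction strength.

- For projected extragradient on an $L$-smooth convex-concave game with a saddle point, no pair of steps in $(0,1/(2L)]^2$ beats the equal steps $1/(2L)$ by more than a universal factor (Theorem 4.2).

- For the explicit discretization considered in [2], an extreme ratio can reduce the iteration count from order $n^2$ to order $n$. With steps at most $1/(4L)$, this is the largest possible gain on convex-concave quadratic games. On general smooth unconstrained convex-concave games, the gain is at most a fourth root (Theorem 5.1).

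Finite-dimensional examples show that the term in $m$ is necessary. They also show that the comparison fails for monotone games that are not zero-sum, and for coordinatewise learning rates.

### 1.2 Related works

**Two-timescale methods.** Lower bounds involving the ratio are known for nonconvex classes of games [9, 16]. They exhibit a hard game in the class, whereas our bounds apply to every game satisfying the assumptions. Unequal steps also appear in the tight analysis of explicit GDA on strongly convex-concave games [15]. Error bounds imply linear convergence of extragradient [22], but they do not determine its speed. For instance, $\mu(x^2-y^2)/2$ and $\mu xy$ have the same error-bound constant, yet at a fixed step and small $\mu$ their halving times have orders $\mu^{-1}$ and $\mu^{-2}$.

**Hypocoercivity.** Besides [2], the closest result is the criterion of Wang and Chizat [23, Theorem 2.1] for stability of convex-concave quadratic games. It is invariant under rescaling the players, so in that case positivity of the rate does not depend on $\eta$. Holding and Lestas [12] describe the limiting trajectories of nonlinear convex-concave flows. The idea of comparing two evolutions through their dissipation appears in Haraux's work on linear damped equations [10].

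**Mean-field dynamics.** Global rates are known for strongly convex-concave payoffs [5, 7], and local rates for general payoffs [21, 24]. We use the description of GDA by evolution variational inequalities, developed by Isobe and Shimoyama [13] following [1]. Our new ingredient is a combination of four squared distances in which the unknown payoff values cancel, even though the two trajectories have different ratios.

**Organization.** Section 2 fixes notation and summarizes the results. Sections 3, 4 and 5 treat the flow, extragradient and explicit GDA. Section 6 contains the examples, and Appendix A checks the variational inequalities.

## 2 Setup and main results

Throughout, $K:\mathbb R^{n_1}\times\mathbb R^{n_2}\to\mathbb R$ has an $L$-Lipschitz gradient, and $F=(\nabla_xK,-\nabla_yK)$. We fix $m_x,m_y\ge0$ such that
$$K(\cdot,y)+\tfrac{m_x}2\|\cdot\|^2\ \text{ is convex},\qquad K(x,\cdot)-\tfrac{m_y}2\|\cdot\|^2\ \text{ is concave}\tag{2.1}$$
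for all $x,y$, and put $m=\max\{m_x,m_y\}$. Convex-concave games have $m=0$. Assumption 5 of [2] implies (2.1) with the same $m_x,m_y$.

### 2.1 Finite dimensional games

Let $\mathcal X,\mathcal Y$ be closed convex sets with normal cones $N_{\mathcal X},N_{\mathcal Y}$. The flow with rates $a,b>0$ is
$$\dot x\in-a\nabla_xK(x,y)-N_{\mathcal X}(x),\qquad \dot y\in b\nabla_yK(x,y)-N_{\mathcal Y}(y).\tag{2.2}$$
The target set $S=S_X\times S_Y$ is either the set of saddle points, assumed nonempty, or a single rest point of (2.2).

### 2.2 Infinite dimensional continuous games

Here the strategies are probability densities on $\mathbb R^{n_1}$ and $\mathbb R^{n_2}$ with finite second moment and finite entropy $H(p)=\int p\log p$. Distances are measured in $W_2$. For $0<\beta<\infty$, the payoff is
$$E_\beta(p,q)=\iint K\,dp\,dq+\beta^{-1}H(p)-\beta^{-1}H(q).$$
We assume that it has a saddle point and take $S=\{(p^*,q^*)\}$. The dynamics are
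$$\begin{aligned}\partial_tp_t&=a\Big(\nabla\cdot\Big(p_t\int\nabla_xK\,dq_t\Big)+\beta^{-1}\Delta p_t\Big),\\ \partial_tq_t&=b\Big(-\nabla\cdot\Big(q_t\int\nabla_yK\,dp_t\Big)+\beta^{-1}\Delta q_t\Big).\end{aligned}\tag{2.3}$$
Solutions are the laws of the associated McKean–Vlasov equation.

### 2.3 Relaxation rates

In either setting, write $z=(x,y)$ for a pair of strategies and set
$$|z|_\eta^2=\eta^{1/2}\operatorname{dist}(x,S_X)^2+\eta^{-1/2}\operatorname{dist}(y,S_Y)^2,\qquad \eta=b/a.$$
Up to normalization, this is the quantity estimated in [2, (2.6)].

Fix a radius $r\in(0,\infty]$. The *halving time* $T(a,b)$ is the infimum of all $T>0$ such that every trajectory with $|z_0|_\eta\le r$ satisfies $|z_t|_\eta\le\frac12|z_0|_\eta$ for some $t\le T$. The *relaxation rate* is $\nu(a,b)=1/T(a,b)\in[0,\infty]$, and we abbreviate $\nu_\eta=\nu(1,\eta)$.

An upper bound on $\nu$ limits every exponential estimate, because
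$$|z_t|_\eta\le Ce^{-\lambda t}|z_0|_\eta\ \text{ for all such trajectories}\quad\Longrightarrow\quad\lambda\le\nu(a,b)\log(2C).$$
For an estimate in the unweighted distance, replace $C$ on the right by $C\max\{\eta,1/\eta\}^{1/2}$. Conversely, if $m=0$ then $|z_t|_\eta$ is nonincreasing, so $|z_t|_\eta\le2\cdot2^{-\nu(a,b)t}|z_0|_\eta$ for $t>0$.

For both (2.2) and (2.3), Theorem 3.2 gives
$$\frac{\nu_\eta}{\max\{1,\eta\}}\le\max\{8\nu_1,\,200m\}\qquad\text{for all }\eta>0.\tag{2.4}$$
The left side is the relaxation rate on the clock of the faster player. When $m=0$, the theorem gives the two-sided estimate
$$\tfrac18\min\{1,\eta\}\,\nu_1\le\nu_\eta\le8\max\{1,\eta\}\,\nu_1.\tag{2.5}$$
The discrete-time statements are Theorems 4.2 and 5.1.

## 3 Lower bound for the continuous-time dynamics

We treat both settings together. Let $\mathsf X,\mathsf Y$ be geodesic metric spaces, with distances denoted by $d$, and let $\mathcal K:\mathsf X\times\mathsf Y\to\mathbb R$. For each pair of rates we are given a semiflow on $\mathsf X\times\mathsf Y$. Multiplying both rates by $c$ speeds up time by the factor $c$.

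**Assumption 1 (variational inequalities).** Let $(x_t,y_t)$ be a trajectory with rates $(a,b)$. Let $(x'_t,y'_t)$ be a trajectory with rates $(a',b')$, or a constant curve, in which case we put $a'=b'=0$. Then $d(x_t,x'_t)^2$ and $d(y_t,y'_t)^2$ are locally absolutely continuous on $[0,\infty)$, and almost everywhere
$$\begin{aligned}\tfrac12\tfrac{d}{dt}d(x,x')^2&\le a[\mathcal K(x',y)-\mathcal K(x,y)]+a'[\mathcal K(x,y')-\mathcal K(x',y')]+\tfrac{(a+a')m_x}2d(x,x')^2,\\ \tfrac12\tfrac{d}{dt}d(y,y')^2&\le b[\mathcal K(x,y)-\mathcal K(x,y')]+b'[\mathcal K(x',y')-\mathcal K(x',y)]+\tfrac{(b+b')m_y}2d(y,y')^2.\end{aligned}$$

**Assumption 2 (target set).** Every strategy has a nearest point in $S_X$, respectively $S_Y$. For all $(x^*,y^*)\in S$ and all $u,v$,
$$\mathcal K(x^*,v)-\mathcal K(u,y^*)\le\tfrac{m_x}2d(u,x^*)^2+\tfrac{m_y}2d(v,y^*)^2.$$

**Lemma 3.1.** *The dynamics (2.2), with $\mathcal K=K$, and (2.3), with $\mathcal K=E_\beta$, fit this framework and satisfy Assumptions 1 and 2.*

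The proof uses standard tools and is given in Appendix A.

**Theorem 3.2.** *Under Assumptions 1 and 2, for every $r\in(0,\infty]$ and all $a,b,a',b'>0$,*
$$\nu(a,b)\le\max\Big\{\frac a{a'},\frac b{b'}\Big\}\cdot\max\big\{8\nu(a',b'),\ 200a'm_x,\ 200b'm_y\big\}.\tag{3.1}$$

**Remark 3.3.** Inequality (2.4) limits any $W_2$ counterpart of [2, Theorem 5.1], whatever the method of proof. A normalized relaxation rate above $200m$ at some ratio is already present, up to a factor $8$, at $\eta=1$. In the other direction, (2.5) gives the estimate [2, (2.6)] for every convex-concave quadratic game that is exponentially stable at $\eta=1$, without Assumptions 1–4 of that paper.

**Proof of Theorem 3.2.** Part 1 attaches a companion with rates $(a,b)$ to a given trajectory with rates $(a',b')$. Part 2 constructs a Lyapunov function for the pair, and Part 3 bounds it from below. Part 4 shows that when the companion halves its distance to $S$, the given trajectory must also make progress.

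**Part 1.** Inequality (3.1) is unaffected by rescaling either pair of rates, or by exchanging the players. We may therefore assume
$$ab=a'b'=1,\qquad a'=a/\theta,\qquad b'=\theta b,\qquad\theta\ge1.$$
The first factor in (3.1) is then $\theta$, and
$$|z|_\eta^2=\operatorname{dist}(x,S_X)^2/a+\operatorname{dist}(y,S_Y)^2/b.$$
The same formula holds with primes, where $\eta'=b'/a'$.

Put $M=\max\{a'm_x,b'm_y\}$. If $\nu(a,b)\le200\theta M$, there is nothing to prove. Otherwise fix a finite $T>T(a,b)$ with $\theta MT\le1/200$.

Let $z'_t$ have rates $(a',b')$, with $\rho:=|z'_0|_{\eta'}\in(0,r]$. Let $(x^*,y^*)$ be a nearest point of $S$ to $z'_0$. Start the companion $z_t$ at $(x_0,y_0)$, where $x_0=x'_0$ and $y_0$ lies on a geodesic from $y^*$ to $y'_0$ with
$$d(y_0,y^*)=d(y'_0,y^*)/\theta.$$
Define
$$e=\frac{d(x,x^*)^2}a+\frac{d(y,y^*)^2}b,\qquad U=m_xd(x,x^*)^2+m_yd(y,y^*)^2,$$
and define $e',U'$ in the same way from $z',a',b'$. Then $e(0)=\rho^2/\theta$ and $e'(0)=\rho^2$.

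Assumption 1 with the constant curve $(x^*,y^*)$, followed by Assumption 2, gives $\dot e\le2U$ and $\dot e'\le2U'$. Also $U\le\theta Me$ and $U'\le Me'$. By Grönwall's inequality,
$$U,\ U'\le M\rho^2\exp(1/100)\qquad\text{on }[0,T].\tag{3.2}$$

**Part 2.** Consider
$$\Psi=\frac{d(x,x')^2+(\theta-1)d(x',x^*)^2}{a'}+\frac{d(y,y')^2+(\theta-1)d(y,y^*)^2}{b}.$$
Since $(1-1/\theta)^2+(\theta-1)/\theta^2=(\theta-1)/\theta$, we have $\Psi(0)=(\theta-1)\rho^2$.

Apply Assumption 1 to the four squared distances, in the order in which they appear. Their payoff contributions to $\frac12\dot\Psi$ are
$$\begin{aligned}&\theta[\mathcal K(x',y)-\mathcal K(x,y)]+[\mathcal K(x,y')-\mathcal K(x',y')],\\ &(\theta-1)[\mathcal K(x^*,y')-\mathcal K(x',y')],\\ &[\mathcal K(x,y)-\mathcal K(x,y')]+\theta[\mathcal K(x',y')-\mathcal K(x',y)],\\ &(\theta-1)[\mathcal K(x,y)-\mathcal K(x,y^*)].\end{aligned}$$
These add up to $(\theta-1)[\mathcal K(x^*,y')-\mathcal K(x,y^*)]$, which is controlled by Assumption 2. Adding the terms in $m_x,m_y$ and using the triangle inequality, we get
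$$\dot\Psi\le(\theta+1)\big[m_xd(x,x')^2+m_yd(y,y')^2\big]+(\theta-1)(U+U')\le4\theta(U+U').$$
Since $8\theta MT\exp(1/100)<1/20$, the bound (3.2) yields
$$\Psi(t)\le\big(\theta-1+\tfrac1{20}\big)\rho^2\qquad\text{on }[0,T].\tag{3.3}$$

**Part 3.** Let $X,X'$ be the distances of $x,x'$ to $S_X$, and let $Y,Y'$ be those of $y,y'$ to $S_Y$. We have $d(x,x')\ge|X-X'|$ and $d(y,y')\ge|Y-Y'|$. Hence
$$\begin{aligned}\Psi&\ge\frac{X^2-2XX'+\theta X'^2}{a'}+\frac{\theta Y^2-2YY'+Y'^2}{b}\\ &=\theta|z|_\eta^2+\theta|z'|_{\eta'}^2-2\sqrt\theta\Big(\frac{XX'}{\sqrt{aa'}}+\frac{YY'}{\sqrt{bb'}}\Big).\end{aligned}$$
By the Cauchy–Schwarz inequality,
$$\Psi\ge\big(|z'|_{\eta'}-\sqrt\theta\,|z|_\eta\big)^2+(\theta-1)|z'|_{\eta'}^2.\tag{3.4}$$

**Part 4.** As $|z_0|_\eta\le\rho/\sqrt\theta\le r$, there is a time $t\le T$ with $\sqrt\theta\,|z_t|_\eta\le\rho/2$. Suppose that $|z'_t|_{\eta'}>(1-\frac1{10\theta})\rho$. Then (3.4) gives
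$$\frac{\Psi(t)}{\rho^2}>\Big(\frac12-\frac1{10\theta}\Big)^2+(\theta-1)\Big(1-\frac1{5\theta}\Big)>\theta-1+\frac1{20},$$
contradicting (3.3).

Thus $|z'|_{\eta'}$ shrinks by the factor $1-\frac1{10\theta}$ within time $T$. Restart from that time with a new companion. After at most $\lceil10\theta\log2\rceil\le8\theta$ rounds the distance has halved, so $T(a',b')\le8\theta T$. Letting $T\downarrow T(a,b)$ proves (3.1). $\square$

## 4 Lower bound for the extragradient method

We return to Section 2.1, with $K$ convex-concave and $S$ its nonempty set of saddle points. Let $\Pi$ be the projection onto $\mathcal X\times\mathcal Y$, and let $\Sigma=\operatorname{diag}(aI,bI)$. The two-timescale extragradient method is
$$\bar z_k=\Pi(z_k-\Sigma F(z_k)),\qquad z_{k+1}=\Pi(z_k-\Sigma F(\bar z_k)).\tag{4.1}$$
Let $N(a,b)$ be the least positive integer $N$ such that $|z_N|_\eta\le\frac12|z_0|_\eta$ whenever $|z_0|_\eta\le r$. Put $N(a,b)=\infty$ if there is none.

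Extragradient can converge when the flow does not, as for $K=xy$, so it needs a separate argument. We use the inner product
$$\langle(x,y),(u,v)\rangle_{a,b}=\langle x,u\rangle/a+\langle y,v\rangle/b$$
and its norm. The following is the usual one-step estimate [14, 19], split between the players.

**Lemma 4.1.** *Suppose $0\in S$, $K(0)=0$ and $a,b\le1/(2L)$. Put*
$$f_k=\frac{x_k-x_{k+1}}a,\quad g_k=\frac{y_k-y_{k+1}}b,\quad e_k=\|z_k\|_{a,b}^2,\quad J_k=\|z_k-\bar z_k\|_{a,b}^2+\|\bar z_k-z_{k+1}\|_{a,b}^2.$$
*There are $A_k,B_k\ge0$ such that, for all $u\in\mathcal X$ and $v\in\mathcal Y$,*
$$\langle f_k,u\rangle\le A_k+K(u,\bar y_k),\qquad\langle g_k,v\rangle\le B_k-K(\bar x_k,v),\tag{4.2}$$
*and*
$$2(A_k+B_k)+\tfrac12J_k\le e_k-e_{k+1}.\tag{4.3}$$

*Proof.* Set
$$\begin{aligned}A_k&=\langle f_k,x_{k+1}\rangle+\langle\nabla_xK(\bar z_k),\bar x_k-x_{k+1}\rangle-K(\bar z_k),\\ B_k&=\langle g_k,y_{k+1}\rangle-\langle\nabla_yK(\bar z_k),\bar y_k-y_{k+1}\rangle+K(\bar z_k).\end{aligned}$$
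The second projection in (4.1) gives $\langle f_k-\nabla_xK(\bar z_k),u-x_{k+1}\rangle\le0$. With convexity in $x$, this proves the first inequality in (4.2). The second is symmetric. Taking $u=0$, $v=0$ and using $K(0,\bar y_k)\le0\le K(\bar x_k,0)$ shows that $A_k,B_k\ge0$.

The first projection gives $\langle F(z_k),\bar z_k-z_{k+1}\rangle\le\langle z_k-\bar z_k,\bar z_k-z_{k+1}\rangle_{a,b}$. The bound on the steps gives $\langle F(\bar z_k)-F(z_k),\bar z_k-z_{k+1}\rangle\le J_k/4$. Therefore
$$\begin{aligned}2(A_k+B_k)&\le2\langle z_k-z_{k+1},z_{k+1}\rangle_{a,b}+2\langle z_k-\bar z_k,\bar z_k-z_{k+1}\rangle_{a,b}+\tfrac12J_k\\&=e_k-e_{k+1}-\tfrac12J_k.\qquad\square\end{aligned}$$

Applying (4.3) around each saddle point shows that $|z_k|_\eta$ is nonincreasing.

**Theorem 4.2.** *Let $K$ be convex-concave, with an $L$-Lipschitz gradient and a saddle point on $\mathcal X\times\mathcal Y$. For every $r\in(0,\infty]$ and all $a,b,a',b'\in(0,1/(2L)]$,*
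$$N(a',b')\le700\,\Lambda\,N(a,b),\qquad\Lambda=\max\Big\{1,\frac a{a'}\Big\}\max\Big\{1,\frac b{b'}\Big\}.$$
*In particular, $N(a,b)\ge\frac1{700}N\big(\frac1{2L},\frac1{2L}\big)$.*

**Proof.** We again use a companion. As in the error analysis of [20], the two runs are interpolated on different time grids. Assume $N=N(a,b)<\infty$ and put
$$h=\sqrt{ab},\qquad h'=\sqrt{a'b'},\qquad\gamma=\big(\min\{a,a'\}\min\{b,b'\}\big)^{-1/2},\qquad\delta=\frac1{12\gamma h}.$$
Note that $\gamma^2h^2=\Lambda$.

**Part 1.** Let $z'_j$ be a run with steps $(a',b')$ and $0<|z'_0|_{\eta'}\le r$. Move the origin to the point of $S$ nearest to $z'_0$, and normalize $K(0)=0$. Primes denote the quantities of Lemma 4.1 for this run.

Start the run with steps $(a,b)$ at
$$x_0=\delta\sqrt{a/a'}\,x'_0,\qquad y_0=\delta\sqrt{b/b'}\,y'_0.$$
Both multipliers lie in $(0,1)$, so $z_0$ is feasible. Moreover $e_0=\delta^2e'_0$, and $h/h'\le\Lambda$ gives $|z_0|_\eta^2\le he_0\le h'e'_0\le r^2$.

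Let $s_k=|z_k|_\eta^2/h$ and $s'_j=|z'_j|_{\eta'}^2/h'$. These are the squared distances to $S$ in the norms $\|\cdot\|_{a,b}$ and $\|\cdot\|_{a',b'}$. They satisfy
$$s_N\le\delta^2e'_0/4,\qquad s'_j\le s'_0=e'_0.\tag{4.4}$$

**Part 2.** Define the pairing
$$[z,z']=\frac{\langle x,x'\rangle}{\sqrt{aa'}}+\frac{\langle y,y'\rangle}{\sqrt{bb'}}.$$
It satisfies $|[z,z']|\le\|z\|_{a,b}\|z'\|_{a',b'}$ and $[z_0,z'_0]=\delta e'_0$.

Let $z(t)$ and $z'(t)$ be the piecewise linear curves with $z(kh)=z_k$ and $z'(jh')=z'_j$. For $kh<t<(k+1)h$,
$$\|z(t)-\bar z_k\|_{a,b}\le\sqrt{J_k},\qquad\|\dot z(t)\|_{a,b}\le\sqrt{2J_k}/h.$$
The primed bounds hold for $jh'<t<(j+1)h'$. In $[\dot z,z']+[z,\dot z']$, replace $z'$ by $\bar z'_j$ and $z$ by $\bar z_k$, and estimate the errors by these bounds. This gives
$$-\frac d{dt}[z,z']\le\frac{\langle f_k,\bar x'_j\rangle+\langle g'_j,\bar y_k\rangle}{\sqrt{a'b}}+\frac{\langle f'_j,\bar x_k\rangle+\langle g_k,\bar y'_j\rangle}{\sqrt{ab'}}+\Big(\frac1h+\frac1{h'}\Big)\sqrt{2J_kJ'_j}.$$

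When (4.2) is inserted, the payoff values cancel within each numerator. The numerators are thus at most $A_k+B'_j$ and $A'_j+B_k$, which are nonnegative. All four denominators are at least $1/\gamma$. By (4.3),
$$\begin{aligned}-\frac d{dt}[z,z']&\le\gamma\big(A_k+B_k+\sqrt2J_k+A'_j+B'_j+\sqrt2J'_j\big)\\&\le3\gamma\,(e_k-e_{k+1}+e'_j-e'_{j+1}).\end{aligned}$$

Put $\tau=Nh/h'$. Let $e'_\tau$ and $s'_\tau$ denote the linear interpolations at $\tau$ of the sequences $(e'_j)$ and $(s'_j)$. Integrating over $[0,Nh]$, we obtain
$$\delta e'_0\le[z_N,z'(Nh)]+3\gamma h(e_0-e_N)+3\gamma h'(e'_0-e'_\tau).\tag{4.5}$$

**Part 3.** If $X,X'$ are the distances of $x,x'$ to $S_X$, then $\|x-x'\|\ge|X-X'|$ implies
$$\langle x,x'\rangle\le XX'+\tfrac12(\|x\|^2-X^2)+\tfrac12(\|x'\|^2-X'^2).$$
Both brackets are nonnegative, and $1/\sqrt{aa'}\le\min\{\gamma h/a,\gamma h'/a'\}$. The same statements hold for the second player. With (4.4), we get for every $j$
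$$\begin{aligned}[z_N,z'_j]&\le\sqrt{s_Ns'_j}+\tfrac{\gamma h}2(e_N-s_N)+\tfrac{\gamma h'}2(e'_j-s'_j)\\&\le\tfrac\delta2e'_0+3\gamma he_N+3\gamma h'(e'_j-s'_j).\end{aligned}$$
Interpolate this inequality at $j=\tau$ and insert it in (4.5). Since $3\gamma he_0=\delta e'_0/4$, the result is
$$s'_0-s'_\tau\ge\frac{\delta}{12\gamma h'}\,s'_0=\frac{\tau}{144\Lambda N}\,s'_0.$$

**Part 4.** Let $\ell=\lceil\tau\rceil$. If $\tau\le1$, then $s'_0-s'_\tau=\tau(s'_0-s'_1)$. If $\tau>1$, then $s'_\ell\le s'_\tau$ and $\tau\ge\ell/2$. In both cases,
$$s'_\ell\le\Big(1-\frac{\ell}{288\Lambda N}\Big)s'_0.$$
In particular $\ell\le288\Lambda N$. Repeating the argument in blocks of $\ell$ steps divides $s'$ by $4$ within $288\Lambda N\log4+\ell\le700\Lambda N$ steps. $\square$

## 5 Explicit gradient descent-ascent

We now remove the constraints and consider
$$z_{k+1}=z_k-\Sigma F(z_k).\tag{5.1}$$
For quadratic games this is the scheme [2, (4.1)]. The distance to equilibrium need not decrease, so we also control transient growth. Place a saddle point at the origin. For a positive integer $N$, say that $(a,b)$ *has complexity $N$* if
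$$\|z_k\|_{a,b}\le2\cdot2^{-k/N}\|z_0\|_{a,b}\qquad\text{for all }k\text{ and all }z_0.\tag{5.2}$$

**Theorem 5.1.** *Let $K$ be convex-concave, with an $L$-Lipschitz gradient and a saddle point at the origin. Suppose that $(a,b)\in(0,1/(4L)]^2$ has complexity $N$.*

1. *If $K$ is quadratic, some pair of equal steps has complexity $288N^2$.*
2. *In general, some pair of equal steps has complexity at most $C(1+abL^2N)^2N^2$, where $C$ is universal.*

*The exponent in the first statement is optimal. For each integer $n\ge1$, the game $K=x^2/(2n)+xy$, with $L=2$, has complexity $13n$ at $(a,b)=(\frac18,\frac1{8n})$. Any complexity of any pair of steps with ratio $\eta$ on this game is at least $3\eta n^2$.*

**Proof.** Parts 1 and 2 pass from the iteration to the flow. Part 3 changes the ratio and discretizes again. Part 4 treats the example. We use twice that $1-c^{-1/N}\ge(1-1/c)/N$ for $c>1$ and $N\ge1$ in the upper bounds, and once more in the example.

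**Part 1.** Following the Poisson averaging of [6], put $\pi_k(t)=e^{-t}t^k/k!$ and $\zeta_t=\sum_k\pi_k(t)z_k$. Then
$$\dot\zeta_t=-\sum_k\pi_k(t)\Sigma F(z_k),\qquad\|\zeta_t\|_{a,b}\le2e^{-t/(2N)}\|z_0\|_{a,b}.$$
In particular $\|\zeta_{3N}\|_{a,b}\le\frac12\|z_0\|_{a,b}$. If $K$ is quadratic, then $F$ is linear and $\zeta_t$ solves the flow. With $S=\{0\}$ and $r=\infty$, this gives $T(a,b)\le3N$.

**Part 2.** For general $K$, let $D(z)=\langle F(z),z\rangle\ge0$ and $\Gamma=1+abL^2N$. Smoothness and convexity-concavity give
$$\begin{aligned}\|\nabla_xK(z)-\nabla_xK(0,y)\|^2&\le2L\big[K(0,y)-K(z)+\langle\nabla_xK(z),x\rangle\big],\\ \|\nabla_yK(z)-\nabla_yK(x,0)\|^2&\le2L\big[K(z)-K(x,0)-\langle\nabla_yK(z),y\rangle\big].\end{aligned}$$
The two brackets add up to at most $D(z)$. Also $\|\nabla_xK(0,y)\|\le L\|y\|$ and $\|\nabla_yK(x,0)\|\le L\|x\|$. Since $a,b\le1/(4L)$, it follows that
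$$\|\Sigma F(z)\|_{a,b}^2\le D(z)+2abL^2\|z\|_{a,b}^2.$$
Thus $e_k=\|z_k\|_{a,b}^2$ satisfies $e_{k+1}\le e_k-D(z_k)+2abL^2e_k$. By (5.2), $\sum_ke_k\le6Ne_0$, and therefore
$$\sum_kD(z_k)\le12\Gamma e_0.\tag{5.3}$$

Let $w_t$ solve the flow with rates $(a,b)$, and take $z_0=\delta w_0$ with $\delta=1/(48\Gamma)$. Monotonicity of $F$ gives
$$-\frac d{dt}\langle w_t,\zeta_t\rangle_{a,b}=\sum_k\pi_k(t)\big(\langle F(w_t),z_k\rangle+\langle F(z_k),w_t\rangle\big)\le D(w_t)+\sum_k\pi_k(t)D(z_k).$$
Integrate over $[0,3N]$, using (5.3), $\int_0^\infty\pi_k\,dt=1$ and $\frac d{dt}\|w_t\|_{a,b}^2=-2D(w_t)$. We obtain
$$\Big(\delta-\frac\delta2-12\Gamma\delta^2\Big)\|w_0\|_{a,b}^2\le\frac12\big(\|w_0\|_{a,b}^2-\|w_{3N}\|_{a,b}^2\big).$$
The squared norm therefore shrinks by the factor $1-1/(96\Gamma)$ in time $3N$. Hence $T(a,b)\le3N\lceil96\Gamma\log4\rceil\le405\Gamma N$.

**Part 3.** Theorem 3.2 gives $T(1,1)\le8\max\{a,b\}T(a,b)\le\tau/L$. Here $\tau=6N$ in the quadratic case, and $\tau=\lceil810\Gamma N\rceil$ in general.

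Put $h=1/(4\tau L)$, $k=4\tau^2$ and $G=I-hF$. By monotonicity, $G$ is $(1+h^2L^2)^{1/2}$-Lipschitz. The flow with unit rates satisfies $\|w_{t+h}-Gw_t\|\le\frac12h^2L^2\|w_0\|$. Since $kh=\tau/L$ and $kh^2L^2=1/4$, summing these errors gives
$$\|G^kw_0\|\le\big(\tfrac12+\tfrac18e^{1/8}\big)\|w_0\|\le2^{-1/2}\|w_0\|.$$
Within a block of $k$ steps, the norm grows by at most $e^{1/8}<\sqrt2$. Hence $(h,h)$ has complexity $2k=8\tau^2$, which proves both upper bounds.

**Part 4.** Let $\mu=1/n$. In the coordinates $w=(x/\sqrt a,y/\sqrt b)$, the iteration matrix of the example is
$$G=\begin{bmatrix}1-a\mu&-\sqrt{ab}\\ \sqrt{ab}&1\end{bmatrix},\qquad\det G=1-a\mu+ab.$$
Take $a=1/8$ and $b=\mu/8$, and set
$$V(w)=\frac{\det(w,Gw)}{\sqrt{ab}}=w_1^2+\sqrt\mu\,w_1w_2+w_2^2.$$
Then $V(Gw)=(1-7\mu/64)V(w)$ and $\frac12\|w\|^2\le V(w)\le\frac32\|w\|^2$. Thus $\|G^k\|\le\sqrt3\,e^{-7\mu k/128}\le2\cdot2^{-k/(13n)}$.

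For arbitrary steps with ratio $\eta$, we have $\det G=1-a\mu+\eta a^2\ge1-\mu^2/(4\eta)$. Complexity $N$ forces $\det G\le4^{-1/N}\le1-3/(4N)$. Hence $N\ge3\eta n^2$. $\square$

## 6 Sharpness and scope

**Dependence on the learning rates.** Given $(a,b)$, take $K=x^2/(2a)-y^2/(2b)$. For every $(a',b')$,
$$\nu(a',b')=\frac{\min\{a'/a,\,b'/b\}}{\log2}.$$
The same formula holds for (2.3). Indeed, the players follow independent Ornstein–Uhlenbeck dynamics, whose $W_2$ contraction factors are attained by translates of the equilibrium. So the first factor in (3.1) is optimal in both settings.

For extragradient on $K=xy$, each step multiplies $|z|_\eta^2$ by $1-ab+a^2b^2$. Hence $N(a,b)$ has order $1/(ab)$, and the factor $\Lambda$ in Theorem 4.2 has the right order when both steps are reduced.

**The nonconvexity term.** Let $K=m(-x^2/2+2xy-y^2/2)$ and $S=\{0\}$, so that $m_x=m$ and $m_y=0$. The flow is linear, with trace $(a-b)m$ and determinant $3abm^2$. At $(1,1)$ all orbits are periodic. Starting at a point of least norm on a nonzero orbit shows that $\nu(1,1)=0$. At $(1/2,1)$ the flow is exponentially stable, and scaling time gives $\nu(1/2,1)=c_0m$ for an absolute constant $c_0>0$. Thus, in finite dimensions, the term $200m$ in (2.4) can only be improved in its constant.

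**Monotone games.** For $x,y\in\mathbb R^2$, let $x^\perp$ be $x$ rotated by a right angle. Let the two players minimize, respectively,
$$\langle x,y\rangle+\tfrac12\|y-x^\perp\|^2\qquad\text{and}\qquad-\langle x,y\rangle+\tfrac12\|y-x^\perp\|^2.$$
The gradient field is monotone, and $\frac12\frac d{dt}\|z\|_{a,b}^2=-\|y-x^\perp\|^2$. On the plane $y=x^\perp$ we have $(\dot x)^\perp=ax$ and $\dot y=bx$.

For $a=b$, this plane is invariant and $\nu=0$. For $a\ne b$, it contains no nonzero trajectory, so LaSalle's principle and linearity give $\nu>0$. Monotonicity therefore cannot replace the zero-sum structure.

**Coordinatewise learning rates.** Let $K=x_1y_1+x_2y_2+\frac12(x_1-x_2)^2$. With unit rates, the orbits with $x_1=x_2$ and $y_1=y_2$ are periodic.

Now halve the rate of $x_1$ alone. The corresponding weighted squared norm has derivative $-2(x_1-x_2)^2$. A trajectory with $x_1\equiv x_2$ satisfies both $\ddot x_1=-x_1/2$ and $\ddot x_2=-x_2$, and so vanishes. The flow is therefore exponentially stable. Diagonal preconditioning can thus create convergence on a game where, by (2.5), no ratio $\eta$ can.

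## 7 Discussion

The recommendation of An and Lu to use a ratio of order one holds, up to universal constants, on each smooth convex-concave game with an equilibrium. This is true for the finite-dimensional flow, the mean-field flow, and extragradient with steps at most $1/(2L)$. For nonconvex-nonconcave flows, it holds whenever some ratio achieves a normalized relaxation rate above $200m$. It fails for explicit GDA, where the exact possible gain on convex-concave quadratic games is a square root.

These results concern constant learning rates and halving times. They do not compare asymptotic exponents with unrestricted prefactors, and the mean-field statement uses $W_2$ where [2] uses $W_1$. For explicit GDA on nonquadratic games, Theorem 5.1 places the optimal exponent between $2$ and $4$. It equals $2$ when $abL^2N$ stays bounded, and we do not know its value in general.

## Appendix A. Proof of Lemma 3.1

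**Finite dimensions.** The inclusion (2.2) is a Lipschitz perturbation of a maximal monotone inclusion, so it has unique locally Lipschitz solutions [4]. For almost every $t$ and all $u\in\mathcal X$, condition (2.1) gives
$$\langle\dot x,x-u\rangle\le a\langle\nabla_xK(x,y),u-x\rangle\le a\big[K(u,y)-K(x,y)+\tfrac{m_x}2\|u-x\|^2\big].$$
Adding this inequality for the two curves proves the first inequality of Assumption 1. The second is symmetric.

The saddle points form a closed product set, and at a saddle point the left side of Assumption 2 is nonpositive. At a rest point, Assumption 2 follows from the last display with $\dot x=0$ and its counterpart for $y$.

**Mean-field games.** We use three known facts about densities with finite second moments. Here $\pi$ denotes an optimal coupling.

(i) Suppose $\partial_tp_t=c\Delta p_t-\nabla\cdot(p_tv_t)$ with $c>0$, locally bounded second moments and $H(p_0)<\infty$. If $\int_0^T\!\int\|v_t\|^2dp_t\,dt<\infty$ for all $T$, then $\int_0^T\!\int\|\nabla\log p_t\|^2dp_t\,dt<\infty$ for all $T$ [3, Theorem 7.4.1].

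(ii) Suppose that continuous curves $p_t,p'_t$ solve continuity equations whose velocities $v_t,v'_t$ are square integrable in the sense of (i). Then $W_2^2(p_t,p'_t)$ is locally absolutely continuous, and almost everywhere
$$\tfrac12\tfrac d{dt}W_2^2(p_t,p'_t)=\int\langle x-x',v_t(x)-v'_t(x')\rangle\,d\pi_t.$$
See [1, Theorem 8.3.1 and Propositions 8.4.6, 8.5.2].

(iii) The entropy is convex along $W_2$ geodesics. If $\nabla\log p\in L^2(p)$, then
$$H(p')\ge H(p)+\int\langle\nabla\log p(x),x'-x\rangle\,d\pi.$$
See [1, Proposition 9.3.9, Section 10.1.1 and Theorem 10.4.6].

By (iii), the strategy spaces are geodesic. The payoff $E_\beta$ is finite on them because $K$ grows at most quadratically. The McKean–Vlasov equation associated with (2.3) has Lipschitz coefficients. It therefore has a unique solution, whose laws are $W_2$-continuous and have locally bounded second moments.

Write $V_t=\int K(\cdot,y)\,dq_t(y)$. The drift $-a\nabla V_t$ is square integrable in the sense of (i). By Girsanov's theorem, for $t>0$ the law $p_t$ has finite relative entropy with respect to a Gaussian convolution of $p_0$. That convolution has a bounded density, so $H(p_t)<\infty$. The same holds for $q_t$, and thus (2.3) defines a semiflow on the strategy spaces.

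By (i), the field $\xi_t=\nabla V_t+\beta^{-1}\nabla\log p_t$ is square integrable, and $p_t$ has velocity $-a\xi_t$. By (2.1) and (iii), for almost every $t$ and every strategy $p'$,
$$\int\langle\xi_t(x),x'-x\rangle\,d\pi\le E_\beta(p',q_t)-E_\beta(p_t,q_t)+\tfrac{m_x}2W_2^2(p_t,p').$$
Inserting this bound for both curves in (ii) gives the first inequality of Assumption 1. The second is symmetric. Assumption 2 holds because $(p^*,q^*)$ is a saddle point. $\square$
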